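\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\hB}{\widehat{\mathcal B}}
\newcommand{\UE}{\mathrm{UE}^{\dagger}}

\title{A Short Proof of the Cutoff Theorem for\\ Decentralized Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent in a decentralized matching market who sends one batch of offers, does not know which will be accepted, and is penalized for going over a quota. Dai and Jordan showed that a cutoff on latent utility is optimal up to an explicit boundary term, and that this term vanishes for a continuum of candidates. We prove their theorem with one chain of three elementary inequalities. The argument is the classical one of putting a price on capacity, and the price is the utility of the last candidate who fits within the quota. A second choice of price gives a sharper bound. We also derive the conditions for calibrating an unknown state in a continuum market, and correct the worst-case condition.
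\end{abstract}

\section{Introduction}

A decision-maker who competes for scarce resources must often commit before learning which requests will be granted. College admissions is the standard example. A college can estimate from past years how likely each applicant is to accept, but it must still turn these estimates into a list of offers. A short list leaves seats empty, and a long list overfills the class.

\citet{dj} built a learning framework around this decision. Its central result is their Theorem~3, which we call the \emph{cutoff theorem}. It says that a college loses little by admitting in order of utility and using the acceptance probabilities only to decide where to stop. Their algorithm implements this rule, and their results on calibration, incentives, stability and fairness rest on it.

In this paper, we prove the cutoff theorem by charging a fixed price for each expected acceptance. Replacing the penalty by this charge can only raise the payoff. It also makes the payoff additive over applicants, so that the best list consists of those whose utility reaches the price. For the right price, the value of that list is exactly the bound to be proved. The computation is Eq.~\eqref{eq:chain}, and it relies on no outside result.

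\subsection{Related Work}

Three lines of work bear on the theorem and on its proof.

\paragraph{Decentralized Matching Markets}
\citet{chekoh} studied colleges that face uncertain enrollment from a continuum of students. The cutoff theorem is due to \citet{dj}, and a multi-stage analogue appears in \citet[Theorem~2]{djmulti}. The original proof \citep[Appendix~B.4]{dj} has five steps. It begins with an exchange argument for fits, joins the cutoff strategy to a competitor by mixed strategies, and uses concavity along this path. It then treats removals, additions and exchanges of candidates as three cases. We know of no later simplification. Our proof treats an arbitrary competitor at once, with no mixed strategies, derivatives or exchanges.

\paragraph{Knapsack Problems and Lagrange Multipliers}
The idea that we use is old. The boundary term is a version of the knapsack bound of \citet{dantzig}, which is known to follow from a multiplier set at the critical item \citep[Chapter~2]{mt}. \citet{everett} developed such multiplier arguments over arbitrary sets, and the termwise sign comparison is that of \citet{np}. One could reach the cutoff theorem by passing to fractional offers, showing that an optimal fractional solution stays within the quota, and then invoking Dantzig's solution. We observe that these reductions are unnecessary, because the multiplier can be applied directly to the penalty.

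\paragraph{Hiring with Simultaneous Offers}
\citet{kpw} analyzed greedy rules for a single batch of offers with a soft target. \citet{em} used linear programming to analyze rules that make offers in order of value. Both papers penalize the realized number of acceptances and seek approximation ratios. By contrast, the cutoff theorem penalizes the expected number and bounds an additive loss.

\subsection{Contributions and Outline}

After fixing the model in Section~\ref{sec:model}, we establish the following.
\begin{itemize}
\item We give a short proof of the cutoff theorem with its original error term, including the continuum statement (Theorem~\ref{thm:main}). The proof allows ties among finitely many candidates and does not need continuous acceptance probabilities.
\item We sharpen the error term by changing the price (Corollary~\ref{cor:sharp}).
\item As a supplement, we derive the average-case and worst-case calibration conditions in a regular continuum market (Propositions~\ref{prop:mean} and~\ref{prop:maximin}). They play no part in the proof of Theorem~\ref{thm:main}.
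\end{itemize}
The estimation of acceptance probabilities \citep[Theorem~2]{dj} is a separate statistical question, and we neither use nor reprove that result. Section~\ref{sec:discussion} concludes. Appendix~\ref{app:examples} contains two examples, and Appendix~\ref{app:proofs} contains the proofs.

\section{Matching under Scarcity and Uncertain Acceptance}
\label{sec:model}

We use the model of \citet{dj}, in which \emph{agents} (colleges) \emph{pull} a set of \emph{arms} (admit a set of students). The theorem concerns one agent, so we drop the agent's index.

\subsection{Latent Utility and Acceptance}

Let $\cA$ be a finite set of arms. Arm $j$ has a score $v_j\in[0,1]$, a fit $e_j\in[0,1]$, and a latent utility $u_j=v_j+e_j$. In state $s\in[0,1]$, it accepts an offer with probability $p_j=\pi(s,v_j)$. The state is fixed until Section~\ref{sec:calibration}.

By a \emph{continuum of arms} we mean a finite measure on the square of attributes $(v,e)$ that gives zero mass to each line $v+e=b$, as every measure with a density does. Sets of arms are then measurable, sums become integrals, and extreme utilities are essential infima and suprema.

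\subsection{Agent's Expected Payoff}

The agent has a quota $q\ge1$ and a marginal penalty $\gamma>\max_j u_j$. Write $x_+=\max\{x,0\}$. Pulling $\cB\subseteq\cA$ gives the expected enrollment and expected payoff
\begin{equation}
\label{eq:payoff}
\cN(\cB)=\sum_{j\in\cB}p_j,
\qquad
\cU[\cB]=\sum_{j\in\cB}u_jp_j-\gamma\,\bigl(\cN(\cB)-q\bigr)_+ .
\end{equation}
If $\cN(\cA)<q$, no set is penalized and pulling every arm is exactly optimal. We therefore assume $\cN(\cA)\ge q$, which the original definition of the cutoff also presupposes.

\section{Optimal Strategies}

\subsection{Cutoff Strategy}
\label{sec:rule}

For $b\ge0$, define the \emph{cutoff set} $\cC(b)=\{j\mid u_j\ge b\}$. These sets form a chain from $\cA$ down to $\emptyset$. If one of them has enrollment exactly $q$, let both $\cB^-$ and $\cB^+$ be that set. Otherwise, let $\cB^-$ be the largest cutoff set with enrollment below $q$, and let $\cB^+$ be the smallest with enrollment above $q$. The cutoff strategy of Dai and Jordan pulls $\hB=\cB^+$ if
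\begin{equation}
\label{eq:test}
\sum_{j\in\cB^+\setminus\cB^-}u_jp_j\ \ge\ \gamma\,\bigl(\cN(\cB^+)-q\bigr),
\end{equation}
and pulls $\hB=\cB^-$ otherwise. Writing $\hB=\cC(\widehat b)$, the corresponding cutoff on fits is
\begin{equation}
\label{eq:curve}
\widehat e(v)=\min\bigl\{\max\{\widehat b-v,0\},1\bigr\}.
\end{equation}
The error term is the capacity that $\cB^-$ leaves unused, valued at the utility of its worst arm:
\begin{equation}
\label{eq:ue}
\ell=\min_{j\in\cB^-}u_j,
\qquad
\UE=\ell\,\bigl(q-\cN(\cB^-)\bigr).
\end{equation}
A large tie at the top can make $\cB^-$ empty. In that case we put $\ell=\max_{j\in\cA}u_j$.

\subsection{Near-Optimality}

\begin{theorem}[{\citealp[Theorem~3]{dj}}]
\label{thm:main}
The cutoff strategy satisfies
\[
0\ \le\ \max_{\cB\subseteq\cA}\cU[\cB]-\cU[\hB]\ \le\ \UE .
\]
The curve $\widehat e$ is nonincreasing and has slope $-1$ wherever $\widehat e(v)\in(0,1)$. For a continuum of arms, $\UE=0$, so the cutoff strategy is exactly optimal.
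\end{theorem}

\noindent
Two remarks are in order. First, the bound uses only $p_j\ge0$ and $0\le u_j\le\gamma$. The way in which these numbers depend on scores and fits is irrelevant. The original continuum statement assumes that $\pi$ is continuous in $v$, whereas measurability is enough here.

Second, Dai and Jordan describe their strategy as greedy in latent utility, but write the pulled set as $\{j\mid e_j\ge\widehat e(v_j)\}$. This set equals $\cC(\widehat b)\cup\{j\mid e_j=1\}$. The two descriptions thus agree when no fit is exactly $1$, and they agree up to a null set when the attributes have a density. Read literally, however, the formula pulls every arm of fit $1$ whatever its utility, and the bound can then fail. We have therefore stated the rule in terms of utility. Example~\ref{ex:clip} shows the failure and gives the bound that holds for the literal formula.

The price $\ell$ is chosen to reproduce $\UE$. Using the utility of the first arm that does not fit gives more.

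\begin{corollary}
\label{cor:sharp}
Suppose that $\cB^-\ne\cB^+$. Then the arms in $\cB^+\setminus\cB^-$ share one utility $\beta\le\ell$. With $\delta^-=q-\cN(\cB^-)$ and $\delta^+=\cN(\cB^+)-q$,
\[
\max_{\cB\subseteq\cA}\cU[\cB]-\cU[\hB]
\ \le\ \min\bigl\{\beta\delta^-,\ (\gamma-\beta)\delta^+\bigr\}
\ \le\ \frac{\beta(\gamma-\beta)}{\gamma}\,\cN(\cB^+\setminus\cB^-).
\]
\end{corollary}

\noindent
Hence the loss is small when either of the two cutoff sets nearly meets the quota. Example~\ref{ex:tight} shows that neither these bounds nor $\UE$ can be multiplied by a constant less than one.

\subsection{Calibration of the State}
\label{sec:calibration}

When the true state $s^*$ is unknown, the agent selects a state $s$ and pulls the associated set $\hB(s)$. We write $\cN_t$ and $\cU_t$ for the quantities in Eq.~\eqref{eq:payoff} under the true state $t$. In this subsection we assume a \emph{regular continuum}: the attributes have a continuous positive density $\rho$ on $[0,1]^2$; the function $\pi$ is continuous, positive and strictly increasing in the state; $\gamma>2$; and $\cN_0(\cA)>q$. Then $\hB(s)=\cC(b(s))$, where $b(s)$ solves $\cN_s(\cC(b))=q$. The density of enrollment at utility $x\in[0,2]$ is
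\[
n_t(x)=\int_{\max\{0,x-1\}}^{\min\{1,x\}}\pi(t,v)\,\rho(v,x-v)\,dv .
\]

\begin{proposition}
\label{prop:mean}
Suppose that the distribution of $s^*$ has no atoms. Then $\E\,\cU_{s^*}[\hB(s)]$ attains its maximum over $s\in[0,1]$. Every maximizer lies in $(0,1)$ and solves
\begin{equation}
\label{eq:mean}
b(s)\,\E\bigl[n_{s^*}(b(s))\bigr]=\gamma\,\E\bigl[n_{s^*}(b(s))\,\mathbf 1\{s^*>s\}\bigr].
\end{equation}
In particular, if Eq.~\eqref{eq:mean} has only one solution, that solution is the maximizer.
\end{proposition}

\noindent
This is the first-order condition of \citet[Theorem~4]{dj}, with the sum over marginal arms read as an integral along the cutoff line. It is a balance of overage and shortage costs of the kind familiar from inventory theory \citep{ahm}. Dai and Jordan also assert that the maximizer is unique, which we do not claim.

\begin{proposition}
\label{prop:maximin}
Let $\Delta(s)=\cU_1[\hB(s)]-\cU_0[\hB(s)]$. The worst-case payoff $\min_{t\in[0,1]}\cU_t[\hB(s)]$ has a unique maximizer, which is the unique solution of $\Delta(s)=0$. Moreover, $\cU_1[\hB(1)]>\cU_0[\hB(0)]$.
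\end{proposition}

\noindent
In this notation, the equation in \citet[Theorem~5]{dj} reads $\Delta(s)=\cU_1[\hB(1)]-\cU_0[\hB(0)]$. It equalizes the \emph{regrets} in the two extreme states. Its right side is positive by Proposition~\ref{prop:maximin}, and must be replaced by zero if the aim is to maximize the worst-case payoff.

\section{Discussion}
\label{sec:discussion}

The proof explains why acceptance probabilities affect the position of the cutoff but not the order of the offers. At price $\ell$, arm $j$ contributes $(u_j-\ell)p_j$, and the probability scales this surplus without reversing its sign. The explanation depends on penalizing expected enrollment in a known state. When realized enrollment is penalized, the variability of acceptances matters, and offers made in order of value can perform poorly \citep{em}.

\appendix

\section{Additional Examples}
\label{app:examples}

\begin{example}[Arms of fit one]
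\label{ex:clip}
Suppose that the strategy is run on the sets $\cC(b)\cup\{j\mid e_j=1\}$. Let $q=1$ and $\gamma=3$. Take three arms with attributes $(0,1)$, $(0.9,0.9)$ and $(0.8,0.8)$, each with $p_j=0.45$. The available sets are $\{1\}$, $\cB^-=\{1,2\}$ and $\cB^+=\{1,2,3\}$. Condition~\eqref{eq:test} fails because $0.72<1.05$, so the agent pulls $\{1,2\}$ and receives $1.26$. The set $\{2,3\}$ gives $1.53$. The loss is at least $0.27$, while $\UE=0.1$.

Whenever this literal rule is defined, its loss is at most
\[
\UE+\sum_{j\notin\cB^-}(u_j-\ell)_+\,p_j .
\]
Indeed, only the second inequality of Eq.~\eqref{eq:chain} below is affected, and adding the displayed sum to its right side restores it. The sum vanishes unless $\cB^-$ omits an arm that is better than one it contains.
\end{example}

\begin{example}[Tightness]
\label{ex:tight}
Let $q=1$, $\gamma=2$ and $0<\epsilon<\tfrac12$. Take three arms with attributes $(\tfrac12,\tfrac12+\epsilon)$, $(\tfrac14,\tfrac34)$ and $(\tfrac12,\tfrac12-\epsilon)$, and with acceptance probabilities $\tfrac12$, $1$ and $\tfrac12$. Both $\cB^-=\{1\}$ and $\cB^+=\{1,2\}$ have payoff $(1+\epsilon)/2$, while $\{1,3\}$ has payoff $1$. The loss is thus at least $(1-\epsilon)/2$. Here $\UE=(1+\epsilon)/2$, and both bounds in Corollary~\ref{cor:sharp} equal $\tfrac12$. The ratio of the loss to each bound tends to one as $\epsilon\to0$.
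\end{example}

\section{Technical Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}: Cutoff Strategy}

\begin{proof}
For every $\cB\subseteq\cA$,
\begin{equation}
\label{eq:chain}
\cU[\cB]
\ \le\ \ell q+\sum_{j\in\cB}(u_j-\ell)p_j
\ \le\ \ell q+\sum_{j\in\cB^-}(u_j-\ell)p_j
\ =\ \cU[\cB^-]+\UE
\ \le\ \cU[\hB]+\UE .
\end{equation}
The first inequality is $\gamma x_+\ge\ell x$ at $x=\cN(\cB)-q$, which holds because $0\le\ell\le\gamma$. The second holds because $u_j-\ell$ is nonnegative on $\cB^-$ and nonpositive elsewhere. The equality is Eq.~\eqref{eq:ue}, since $\cB^-$ pays no penalty. The last inequality holds because condition~\eqref{eq:test} says precisely that $\cU[\cB^+]\ge\cU[\cB^-]$. Maximizing over $\cB$ gives the upper bound, and $\hB\subseteq\cA$ gives the lower bound. The claims about $\widehat e$ are immediate from Eq.~\eqref{eq:curve}.

For a continuum of arms, $b\mapsto\cN(\cC(b))$ is continuous because each line $v+e=b$ has zero mass. It is at least $q$ at $b=0$ and is zero at $b=2$, so it takes the value $q$. Hence $\cN(\cB^-)=q$ and $\UE=0$, and Eq.~\eqref{eq:chain} holds with integrals in place of sums.
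\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}: A Sharper Bound}

\begin{proof}
No cutoff set has enrollment $q$, so $\cB^-$ and $\cB^+$ are consecutive in the chain. They therefore differ by the arms of a single utility $\beta\le\ell$. As $u_j-\beta$ is nonnegative on $\cB^-$ and nonpositive elsewhere, the first two inequalities of Eq.~\eqref{eq:chain} hold with $\beta$ in place of $\ell$. Since $\cU[\cB^+]=\cU[\cB^-]+\beta(\delta^-+\delta^+)-\gamma\delta^+$, they give
\[
\cU[\cB]\ \le\ \cU[\cB^-]+\beta\delta^-\ =\ \cU[\cB^+]+(\gamma-\beta)\delta^+ .
\]
The first bound follows because $\hB$ is the better of $\cB^-$ and $\cB^+$. For the second, average $\beta\delta^-$ and $(\gamma-\beta)\delta^+$ with weights $(\gamma-\beta)/\gamma$ and $\beta/\gamma$, and use $\delta^-+\delta^+=\cN(\cB^+\setminus\cB^-)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}: Mean Calibration}

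\begin{proof}
The function $n_t(x)$ is jointly continuous. For $x\in(0,2)$, it is positive and strictly increasing in $t$. Since $\cN_t(\cC(b))=\int_b^2n_t(x)\,dx$, the threshold $b(t)\in(0,2)$ is unique, continuous and strictly increasing in $t$. The enrollment of $\cC(b)$ in excess of the quota is that of its arms with utility below $b(t)$. Thus
\begin{equation}
\label{eq:integral}
\cU_t[\cC(b)]=\int_b^2\bigl(x-\gamma\,\mathbf 1\{x<b(t)\}\bigr)\,n_t(x)\,dx .
\end{equation}
By Fubini's theorem, $\E\,\cU_{s^*}[\cC(b)]=\int_b^2G(x)\,dx$, where
\[
G(x)=\E\Bigl[\bigl(x-\gamma\,\mathbf 1\{x<b(s^*)\}\bigr)\,n_{s^*}(x)\Bigr].
\]
Because $b(s^*)$ has no atoms, $G$ is continuous by dominated convergence, and $G(b(0))<0<G(b(1))$. The integral has derivative $-G(b)$. Its maximum over $[b(0),b(1)]$ is therefore attained, and only at interior zeros of $G$. Finally, $G(b(s))=0$ is Eq.~\eqref{eq:mean}.
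\end{proof}

\subsection{Proof of Proposition~\ref{prop:maximin}: Maximin Calibration}

\begin{proof}
Write $\pi_t=\pi(t,\cdot)$, and take all integrals over arms with respect to $\rho$. By Eq.~\eqref{eq:payoff},
\[
\cU_t[\cB]=\min\Bigl\{\int_{\cB}u\,\pi_t,\ \ \gamma q-\int_{\cB}(\gamma-u)\,\pi_t\Bigr\}.
\]
The first term increases in $t$ and the second decreases. Hence $\min_t\cU_t[\cB]=\min\{\cU_0[\cB],\cU_1[\cB]\}$. By Eq.~\eqref{eq:integral}, $\cU_0[\hB(s)]$ is strictly decreasing in $s$, $\cU_1[\hB(s)]$ is strictly increasing in $s$, and both are continuous. Using $\cN_s(\hB(s))=q$, we obtain
\[
\Delta(0)=-\int_{\hB(0)}(\gamma-u)(\pi_1-\pi_0)<0,
\qquad
\Delta(1)=\int_{\hB(1)}u\,(\pi_1-\pi_0)>0 .
\]
The two payoffs thus cross exactly once, and the crossing is the unique maximizer of their minimum.

For the last claim, apply the first two inequalities of Eq.~\eqref{eq:chain} in state $0$, with $b(1)$ in place of $\ell$ and $\hB(1)$ in place of $\cB^-$:
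\[
\cU_0[\hB(0)]
\ \le\ b(1)q+\int_{\hB(1)}\bigl(u-b(1)\bigr)\pi_0
\ <\ b(1)q+\int_{\hB(1)}\bigl(u-b(1)\bigr)\pi_1
\ =\ \cU_1[\hB(1)]. \qedhere
\]
\end{proof}

\end{document}
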